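# A topological threshold for nonparametric bandwidth selection on a closed surface

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The bandwidth of a kernel intensity estimator is often chosen so that the reciprocal fitted intensities at the events sum to the volume of the domain. This paper analyses that rule on a closed, fully observed surface, with a geodesic Gaussian kernel left uncorrected during selection. Suppose only that the empirical distributions of a sequence of point patterns converge weakly to a density $\rho$, and let $\chi$ be the Euler characteristic. If $\int|\nabla\log\rho|^2<4\pi\chi/3$, the smallest solution gives a consistent estimator, whatever the dependence between events. If the inequality is strictly reversed, all solutions stay bounded away from zero. One extra term moves the threshold to any chosen positive value. For Poisson processes with smooth positive intensity on a closed manifold of dimension $d\ge2$, the threshold is one third of the total scalar curvature. Below it, we find the leading terms of the smallest solution and of its integrated squared error. With $n$ expected events, the error has the suboptimal order $n^{-2/(d+2)}$.

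*Some key words:* Campbell formula; Dirichlet energy; Euler characteristic; Kernel estimation; Point events.

## 1. INTRODUCTION

A single point pattern gives little guidance on whether a concentration of events reflects high intensity or interaction. Bandwidth selectors that need no model for the interaction are therefore valuable. Cronie & van Lieshout (2018) proposed one based on Campbell's formula, by which the sum of the reciprocal intensities at the events has expectation equal to the volume of the window. They choose the bandwidth that makes the fitted intensity reproduce this volume.

Ward et al. (2023), motivated by molecules on cell membranes, carried the rule to Riemannian manifolds. They showed that a solution exists, and advised that shape correction be applied only after selection. In their simulations on ellipsoids the rule did well for some intensities and badly for others, even with many events. They also raised the need for a finite-sample analysis that reflects curvature.

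We show that curvature governs the rule through its integral. On a closed manifold, the selector adjusts the bandwidth until a measure of the roughness of the fitted log intensity equals one third of the total scalar curvature. On a surface this allowance is $4\pi\chi/3$, by the Gauss–Bonnet theorem. It is $8\pi/3$ on a topological sphere of any size or shape, zero on a torus, and negative in higher genus. An intensity strictly within the allowance is recovered with no assumption on dependence. For one that exceeds it, the bandwidth does not tend to zero however many events are seen.

Earlier theory for the selector concerns continuity of the criterion and existence of solutions; see also van Lieshout (2024) for an adaptive version. The expansions of van Lieshout (2020), and the finite-sample bounds on manifolds of Bae & Polonik (2026), are for non-random bandwidths.

The closest mathematical work comes from elsewhere. Apart from scaling and the choice of kernel, the sum of reciprocals is the spread of Willerton (2015), who found total scalar curvature in its expansion for the volume measure. Bounds on such sums by quadratic forms are due to him and to Leinster & Meckes (2016), and Proposition 1 below is an exact form of that comparison. Nobel et al. (1998) estimated a density on the line from an arbitrary sequence with a limiting distribution, given a bound on its variation, and showed that some such bound is needed. Our passage from nonlocal to local energies is in the tradition of Bourgain et al. (2001) and García Trillos & Slepčev (2016). Here, however, nothing is assumed about the spacing of the events, and the necessary regularity must be extracted from the selection equation itself.

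## 2. PRELIMINARIES

Let $(\mathcal M,g)$ be a smooth Riemannian manifold of dimension $d\ge2$ that is closed, meaning compact, connected and without boundary. It is observed in full. Write $d_g$ for geodesic distance, $dx$ for the volume element, $V$ for the volume and $S$ for the scalar curvature. Put
$$b_{\mathcal M}=\frac13\int S\,dx,$$
so that $b_{\mathcal M}=4\pi\chi/3$ when $d=2$. Positive constants $c,C$ may change between appearances. Longer proofs are in the Supplementary Material.

For a finite measure $\mu$, define
$$k_h(x,y)=(2\pi h^2)^{-d/2}e^{-d_g^2(x,y)/(2h^2)},\qquad K_h\mu(x)=\int k_h(x,y)\,d\mu(y),\qquad c_h=K_h1,$$
where a function $f$ is identified with the measure $f\,dx$. A pattern is a finite nonempty set $X\subset\mathcal M$, with $N$ events and empirical distribution $\mu_X$. The standardized estimators of Ward et al. (2023), with global and local correction, are
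$$\hat\rho_h^{\rm glo}=K_h\mu_X/c_h,\qquad \hat\rho_h^{\rm loc}=K_h(\mu_X/c_h).$$
We write $\hat\rho_h$ for either.

The functional
$$T_h(\mu)=\int\frac{d\mu}{K_h\mu}$$
is unchanged when $\mu$ is multiplied by a constant. The selector is a solution of
$$T_h(\mu_X)=V.\tag{1}$$
It is useful to place (1) in a family of equations. Put
$$I_h(\mu)=b_{\mathcal M}+2h^{-2}\{V-T_h(\mu)\},$$
and call $h$ a *root at level $b$* if $I_h(\mu_X)=b$. Equation (1) is the case $b=b_{\mathcal M}$.

The function $h\mapsto I_h(\mu_X)$ is continuous, and
$$(2\pi h^2)^{d/2}\le T_h(\mu_X)\le N(2\pi h^2)^{d/2}.\tag{2}$$
Hence $I_h(\mu_X)\to\infty$ as $h\to0$, and there is a smallest root whenever there is any. Letting $h\to\infty$ in (2) shows that roots exist at level $b_{\mathcal M}$. On a surface they also exist at every level $b\ge0$, because $b_{\mathcal M}<4\pi$.

Finally, define the *energy* of a probability measure by
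$$I(\mu)=\int|\nabla\log\rho|^2dx$$
if $\mu$ has a density $\rho$ with $\log\rho$ in the Sobolev space $W^{1,2}$, and by $I(\mu)=\infty$ otherwise.

## 3. BANDWIDTH SELECTION FOR ARBITRARY PATTERNS

Given a nonzero finite measure $\mu$ and $h>0$, put
$$u=K_h\mu,\qquad \varphi=\log u,\qquad \nu=\mu/u,$$
so that $\nu$ has mass $T_h(\mu)$. Let $H_h$ denote both the heat kernel of $\partial_t=\Delta$ at time $h^2/2$ and its integral operator. Define
$$D=\iint k_h(x,y)\,[\cosh\{\varphi(y)-\varphi(x)\}-1]\,d\nu\,d\nu,\qquad w=H_{h/\sqrt2}\,\nu-1,\qquad Q=\int w^2dx.$$
Thus $D\ge0$ measures the roughness of the fitted log intensity, and $Q\ge0$ measures the departure of the reweighted pattern from uniformity.

**PROPOSITION 1.** *For every $\mu$ and $h$,*
$$V-T_h(\mu)=D+Q+\iint(k_h-H_h)\,d\nu\,d\nu.\tag{3}$$

*Proof.* Since $e^\varphi\nu=\mu$, we have $\iint k_h(x,y)e^{\varphi(y)-\varphi(x)}d\nu\,d\nu=T_h(\mu)$. Symmetrizing gives $T_h(\mu)=D+\iint k_h\,d\nu\,d\nu$. The heat semigroup is symmetric and preserves mass, so $Q=\iint H_h\,d\nu\,d\nu-2T_h(\mu)+V$. Combining these identities gives (3). □

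If $k_h$ were replaced throughout by $H_h$, the last term of (3) would vanish. Equation (1) would then have no solution, since injectivity of the heat semigroup gives $Q>0$ for every finite pattern. The selector therefore depends on the discrepancy between the two kernels. The next result controls this discrepancy uniformly over all data.

**PROPOSITION 2.** *There are $C,h_0>0$, depending only on $(\mathcal M,g)$, such that for every $\mu$ and $h\le h_0$,*
$$2D+Q\le h^2\{I_h(\mu)+Ch\}.\tag{4}$$
*In particular, if $b_{\mathcal M}<0$, as on every closed orientable surface of genus at least two, then for no pattern does (1) have a solution below $\min(h_0,|b_{\mathcal M}|/C)$.*

On a surface, $I_h$ converges to the energy, and a bound on $I_h$ turns weak convergence of the data into strong convergence of the estimator.

**PROPOSITION 3.** *Let $d=2$ and let $\mu$ be a probability measure.*

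*(i) Suppose that probability measures $\mu_n$ converge weakly to $\mu$, that $h_n\to0$, and that $\sup_nI_{h_n}(\mu_n)<\infty$. Then*
$$I(\mu)\le\liminf_n I_{h_n}(\mu_n),$$
*and $K_{h_n}\mu_n$ converges to the density of $\mu$ in $L_p$ for every $1\le p<\infty$.*

*(ii) If $I(\mu)<\infty$, then $I_h(\mu)\to I(\mu)$ as $h\to0$.*

These propositions give the main result.

**THEOREM 1.** *Let $\mathcal M$ be a closed surface, and let $X_n$ be any patterns whose empirical distributions converge weakly to $\mu$. Fix a level $b$; the selector (1) is the case $b=4\pi\chi/3$.*

*(i) If $I(\mu)<b$, the smallest root $\hat h_n$ tends to zero, and $\hat\rho_{\hat h_n}$ converges to the density of $\mu$ in $L_p$ for every $1\le p<\infty$.*

*(ii) If $I(\mu)>b$, the roots are bounded away from zero uniformly in $n$. For any choice of roots $h_n$, the total variation distance from $\hat\rho_{h_n}^{\rm glo}$ to $\mu$ has positive lower limit, unless $\mu$ is uniform. The same holds for $\hat\rho_{h_n}^{\rm loc}$, unless $\mu$ is uniform or has density proportional to some $c_h$.*

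*Proof.* Write $\mu_n=\mu_{X_n}$. For fixed $h$, the functions $K_h\mu_n$ converge uniformly to $K_h\mu>0$, so $I_h(\mu_n)\to I_h(\mu)$.

In case (i), Proposition 3(ii) gives $I_h(\mu)<b$ for every sufficiently small $h$. For each such $h$ there is eventually a root below $h$, so $\hat h_n\to0$. Proposition 3(i) now applies. Either correction changes the estimator by a factor tending uniformly to one.

In case (ii), roots tending to zero along a subsequence would give $I(\mu)\le b$ by Proposition 3(i). This proves the first assertion. Suppose that the estimator converges to $\mu$ in total variation along a subsequence, on which we may assume $h_n\to h\in(0,\infty]$. If $h=\infty$, then $\mu$ is uniform. Otherwise $\mu$ has a continuous density $\rho$, and $f=K_hf/c_h$, where $f=\rho$ for the global correction and $f=\rho/c_h$ for the local one. Since $k_h>0$, evaluation at a maximum of $f$ shows that $f$ is constant. □

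The theorem applies realization by realization to any point processes whose empirical distributions converge almost surely. By passing to subsequences, part (i) also holds with convergence in probability in both hypothesis and conclusion.

As an example, take the Fisher density $\rho\propto\exp(\kappa\cos\theta)$ on a round sphere of any radius. Its energy is $8\pi\kappa^2/3$. The smallest solution of (1) therefore gives a consistent estimator if $0\le\kappa<1$, and no solution does if $\kappa>1$. In this family, failure begins once the largest intensity exceeds $e^2\approx7.4$ times the smallest.

Neither the finite threshold nor the restriction to surfaces can be removed from Theorem 1(i).

**PROPOSITION 4.** *(i) No estimator converges in $L_1$ to $\rho$ for every smooth positive density $\rho$ and every sequence of patterns whose empirical distributions converge weakly to $\rho$.*

*(ii) If $d\ge3$ and $b>0$, there are patterns whose empirical distributions converge weakly to the uniform distribution, but for which the estimator at the smallest root at level $b$ does not converge to it in $L_1$.*

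## 4. POISSON PROCESSES

For Poisson processes the threshold persists in all dimensions, and the selected bandwidth can be identified.

**THEOREM 2.** *Let $\mathcal M$ be closed with $d\ge2$. Let $X$ be a Poisson process with intensity $n\rho$, where $\rho$ is a fixed smooth positive probability density with energy $I$. Fix $b\ne I$. There is $h_0>0$ such that the following hold as $n\to\infty$.*

*(i) If $I>b$, then with probability tending to one there is no root at level $b$ in $(0,h_0]$.*

*(ii) If $I<b$, then with probability tending to one a smallest root $\hat h$ exists, and*
$$\hat h/h_*\to1,\qquad nh_*^d\,\|\hat\rho_{\hat h}-\rho\|_2^2\to(4\pi)^{-d/2}$$
*in probability, where*
$$h_*=\left\{\frac{\beta}{n(b-I)}\right\}^{1/(d+2)},\qquad \beta=2\{(2\pi)^{-d/2}-(4\pi)^{-d/2}\}\int\frac{dx}{\rho}.$$
*The error limit also holds with $(N/n)\hat\rho_{\hat h}$ in place of $\hat\rho_{\hat h}$.*

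Below the threshold the selector thus undersmooths. Its squared error has order $n^{-2/(d+2)}$, whereas a bandwidth of order $n^{-1/(d+4)}$ attains $n^{-4/(d+4)}$.

## 5. PRACTICAL GUIDE TO BANDWIDTH SELECTION

There is no statistical reason to let topology determine how rough an intensity may be. On a closed surface, one can instead choose a strict upper bound $b>0$ for the energy and take the smallest solution $\hat h$ of
$$T_h(\mu_X)=V+(2\pi\chi/3-b/2)h^2.\tag{5}$$
This costs no more to compute than (1). On a triangular mesh, $\chi$ is the number of vertices minus edges plus faces. The undersmoothing is then removed by using $\tilde h=V^{1/6}\hat h^{2/3}$.

**COROLLARY 1.** *On any closed surface, $\hat\rho_{\tilde h}\to\rho$ in $L_1$ for every sequence of patterns whose empirical distributions converge weakly to a density $\rho$ of energy less than $b$. In the Poisson setting of Theorem 2(ii), $\|\hat\rho_{\tilde h}-\rho\|_2^2=O_p(n^{-2/3})$.*

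## 6. COMPARISON WITH PUBLISHED SIMULATIONS

Consider a homogeneous Poisson process on a topological sphere. Theorem 2 with $b=8\pi/3$ gives $h_*^2=\sqrt3\,V/(4\pi\sqrt n)$, and so, in probability,
$$\|\hat\rho_{\hat h}-\rho\|_2/\|\rho\|_2\sim(3n)^{-1/4}.\tag{6}$$
Neither the size nor the shape of the surface appears. Table 1 compares (6) with the root mean squared relative errors reported for selector (1) by Ward et al. (2023, Table 1). No constant has been fitted.

*Table 1. Predicted and reported relative errors on three ellipsoids of increasing eccentricity*

| $n$ | $(3n)^{-1/4}$ | $\mathcal E_1$ | $\mathcal E_2$ | $\mathcal E_3$ |
|---|---|---|---|---|
| 50 | 0.286 | 0.307 | 0.303 | 0.297 |
| 150 | 0.217 | 0.220 | 0.224 | 0.229 |
| 300 | 0.183 | 0.185 | 0.186 | 0.187 |

Their log-linear intensities on the sphere $\mathcal E_1$ are proportional to Fisher densities with $\kappa=2.82$, $5.08$ and $6.21$, all above the threshold $\kappa=1$. With about 60, 317 and 802 expected events, the reported errors of (1) are 0.598, 0.765 and 0.806. Those of likelihood cross-validation are 0.306, 0.179 and 0.141. This accords with Theorem 1(ii), by which the errors of (1) would not vanish with more data.

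## 7. DISCUSSION AND OPEN PROBLEMS

On a closed surface, the robustness of selector (1) and its failures have a common cause. The equation caps the roughness of the fitted log intensity. This prevents the fit from following fine-scale clustering, and equally prevents it from following a strong trend. Proposition 4 shows that some restriction on the intensity is unavoidable when dependence is unrestricted, and (5) lets the analyst choose it.

The critical case $I(\mu)=b$ is not settled here, although Proposition 3 shows that any sequence of roots tending to zero gives consistency. Windows with boundary and non-Gaussian kernels are not covered. It would also be useful to know under which assumptions on dependence $b$ can be chosen from the data.

---

# Supplementary material

## S1. BACKGROUND

Throughout, $h$ is sufficiently small, $L=\log(1/h)$, and $B(x,r)$ is an open geodesic ball. Fix $r_0>0$ below the injectivity radius. Put $v=v(x,y)=h^{-1}\log_xy$ if $d_g(x,y)\le r_0$, and $v=0$ otherwise. We use three standard facts.

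*Kernel expansions.* Taylor expansion in normal coordinates gives, for smooth $f$,
$$K_hf=f+\tfrac12h^2(\Delta f-Sf/3)+O(h^3).\tag{S1}$$
The first two coefficients of the short-time expansion of the heat kernel are $1+\mathrm{Ric}_x(\log_xy,\log_xy)/12+O(d_g^3)$ and $S(x)/6+O(d_g)$ (Rosenberg, 1997, Ch. 3). Taking sufficiently many terms gives, uniformly in $x$ and $y$,
$$H_h=k_h\left[1+\frac{h^2}{12}\{\mathrm{Ric}_x(v,v)+S(x)\}\right]+O\{h^3(k_{2h}+1)\}.\tag{S2}$$

*The inequality of Trudinger (1967).* Let $d=2$, and let $A$ be either $\mathcal M$ or a ball of radius at most $r_0$. If $f\in W^{1,2}(A)$ is nonconstant with mean $f_A$, then
$$\frac1{\mathrm{vol}(A)}\int_A\exp\left\{\frac{c(f-f_A)^2}{\int_A|\nabla f|^2}\right\}dx\le C.\tag{S3}$$
By scale invariance, the constants depend only on the surface.

*Poisson identities.* Let $X$ have intensity $n\rho$, and put $\delta_yF=F(X\cup\{y\})-F(X)$. For nonnegative $f$ and square-integrable $F$, the Mecke formula and the Poincaré inequality (Last & Penrose, 2017, Chs. 4 and 18) state that
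$$E\sum_{x\in X}f(x,X)=n\int Ef(x,X\cup\{x\})\rho(x)\,dx,\qquad \mathrm{var}(F)\le n\int E(\delta_yF)^2\rho(y)\,dy.$$

## S2. PROOFS

### S2.1. Preliminary lemmata

**LEMMA S1.** *For every $\mu$, we have $\nu\{B(x,r)\}\le Cr^d$ for $r\ge h$. Consequently $\nu(\mathcal M)\le C$, and $K_{ah}\nu\le C_a$ for each fixed $a>0$.*

*Proof.* On $B(x,h)$ we have $u\ge e^{-2}(2\pi h^2)^{-d/2}\mu\{B(x,h)\}$, which proves the case $r=h$. A ball of radius $r$ is covered by $C(r/h)^d$ balls of radius $h$. The last assertion follows by summing over annuli. □

**LEMMA S2.** *Let $q$ be a polynomial of degree at most two on $T_x\mathcal M$, with coefficients bounded by one in an orthonormal frame. Let $Z$ be standard normal. For every $\mu$,*
$$\left|\int k_h(x,y)q(v)\,d\nu(y)-Eq(Z)\right|\le C\{h+K_h|w|(x)\}.\tag{S4}$$
*The right-hand side has norm at most $C(h+Q^{1/2})$ in both $L_2(\nu)$ and $L_2(dx)$. Moreover, for each smooth $f$,*
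$$\int f\,d\nu=\int f\,dx+O(h^2+Q^{1/2}).\tag{S5}$$

*Proof.* Let $\gamma_a$ be the centred normal density with covariance $a$ times the identity, and put $\tilde q(s)=q(2s)-\Delta q/2$. Conditioning one normal vector on its sum with an independent copy gives
$$(\tilde q\gamma_{1/2})*\gamma_{1/2}=q\gamma_1.$$
Define $\zeta(z)=h^{-d}(\tilde q\gamma_{1/2})(s)$ for $z=\exp_x(hs)$ with $|s|\le L$, and $\zeta=0$ elsewhere. Then $|\zeta|\le Ck_h(x,\cdot)$ and $\int\zeta\,dz=Eq(Z)+O(h)$.

If $d_g(x,y)\le2hL$, then on the support of $\zeta$,
$$d_g^2(z,y)=h^2|s-v|^2+O(h^4L^4),\qquad dz=h^d\{1+O(h^2L^2)\}\,ds.$$
Gaussian tails beyond $L$ are smaller than any power of $h$. Hence (S2) and the convolution identity give
$$\int\zeta(z)H_{h/\sqrt2}(z,y)\,dz=k_h(x,y)q(v)+O[h\{k_{2h}(x,y)+1\}].$$
This also holds when $d_g(x,y)>2hL$, because the integral and $k_h(x,y)q(v)$ are then both $O(h)$. Integrate with respect to $\nu$. The left-hand side becomes $\int\zeta(1+w)\,dz$, and Lemma S1 gives (S4).

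By the Cauchy–Schwarz inequality, $(K_h|w|)^2\le CK_h(w^2)$. The norm bounds follow because $K_h\nu$ and $c_h$ are bounded. Finally, $H_{h/\sqrt2}f=f+O(h^2)$ and $\int H_{h/\sqrt2}f\,d\nu=\int f(1+w)\,dx$, which gives (S5). □

### S2.2. Proof of Proposition 2

Apply (S2), then (S4) with $q(v)=\mathrm{Ric}_x(v,v)+S(x)$, and then (S5). Since $Eq(Z)=2S(x)$,
$$\iint(k_h-H_h)\,d\nu\,d\nu=-\tfrac12h^2b_{\mathcal M}+O(h^3+h^2Q^{1/2}).$$
Substitution in (3) gives
$$h^2I_h(\mu)=2D+2Q+O(h^3+h^2Q^{1/2}).$$
As $Ch^2Q^{1/2}\le Q+C^2h^4$, inequality (4) follows. It implies $I_h(\mu)\ge-Ch$, which gives the last assertion. □

### S2.3. Proof of Proposition 3(i)

Write $h=h_n$, and form $u,\varphi,\nu,D,Q$ from $\mu_n$. By (4),
$$D+Q\le Ch^2.\tag{S6}$$
Constants may depend on $\sup_nI_{h_n}(\mu_n)$. It suffices to prove the conclusions along a further subsequence of an arbitrary subsequence.

*Step 1: the measure $\nu$ has no large holes.* We claim that, for some fixed $R$ and all large $n$,
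$$\nu\{B(x,Rh)\}\ge h^2\qquad(x\in\mathcal M).\tag{S7}$$
Let $A=B(x,Rh/2)$, whose area is at least $cR^2h^2$. For large $R$, (S6) and the Cauchy–Schwarz inequality give
$$\int_A H_{h/\sqrt2}\,\nu\;dz=\int_A(1+w)\,dz\ge\tfrac34\mathrm{vol}(A).$$
The part of $\nu$ inside $B(x,Rh)$ contributes at most $\nu\{B(x,Rh)\}$ to the left-hand side. By (S2) and Lemma S1, the rest contributes at most $C(e^{-cR^2}+h^3)\mathrm{vol}(A)$. This proves (S7) for large $R$.

*Step 2: compactness.* Take a maximal $2Rh$-separated set $\{x_i\}$ and its Voronoi partition $\{A_i\}$. By (S7) and Lemma S1, both $\nu(A_i)$ and $\mathrm{vol}(A_i)$ lie between $ch^2$ and $Ch^2$. Write $i\sim j$ if $d_g(x_i,x_j)\le6Rh$, allowing $i=j$. Each index has a bounded number of neighbours.

Let $\epsilon_{ij}$ be the $\nu\otimes\nu$-average of $\cosh\{\varphi(y)-\varphi(x)\}-1$ over $A_i\times A_j$. When $i\sim j$ we have $k_h\ge ch^{-2}$ on this set, so
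$$\sum_{i\sim j}\epsilon_{ij}\le CD/h^2\le C.\tag{S8}$$
Let $a_i$ be the $\nu$-average of $\varphi$ on $A_i$, and let $a$ be the step function with these values. Jensen's inequality gives
$$(a_i-a_j)^2\le2\epsilon_{ij},\qquad \frac1{\nu(A_i)}\int_{A_i}\{\cosh(\varphi-a_i)-1\}\,d\nu\le\epsilon_{ii}.$$
With $t=\cosh s-1$, we have $s^2\le2t$ and $|e^s-1|\le2t+(2t)^{1/2}$. Therefore
$$\|\varphi-a\|_{L_2(\nu)}\le Ch,\qquad \int_{A_i}|e^\varphi-e^{a_i}|\,d\nu\le Ch^2e^{a_i}\epsilon_{ii}^{1/2}.\tag{S9}$$
Since $\mu_n=e^\varphi\nu$, these bounds and Jensen's inequality imply
$$ch^2e^{a_i}\le\mu_n(A_i)\le Ch^2e^{a_i}.\tag{S10}$$

Choose a partition of unity $\{\theta_i\}$ with $\theta_i$ supported in $B(x_i,3Rh)$ and $|\nabla\theta_i|\le C/h$. Put $\psi_n=\sum_i a_i\theta_i$. On $A_i$,
$$|\psi_n-a_i|^2+h^2|\nabla\psi_n|^2\le C\sum_{j\sim i}\epsilon_{ij}.$$
By (S8),
$$\|\nabla\psi_n\|_2\le C,\qquad \|\psi_n-a\|_\infty\le C,\qquad \|\psi_n-a\|_2\le Ch.$$
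Summing (S10) shows that $c\le\int e^{\psi_n}dx\le C$. Together with (S3) and Jensen's inequality, this bounds the mean of $\psi_n$ on both sides.

Along a subsequence, $\psi_n$ therefore converges to some $\psi$, weakly in $W^{1,2}$ and strongly in $L_2$. Thus $a\to\psi$ in $L_2$. By (S3), $e^a$ is bounded in every $L_p$ with $p<\infty$, so $e^a\to\rho:=e^\psi$ in all these spaces.

*Step 3: convergence of the estimator.* By (S8) and (S9), in total variation,
$$\|\mu_n-e^a\nu\|\le Ch\|e^a\|_2\Big(\sum_i\epsilon_{ii}\Big)^{1/2}\le Ch.$$
If $G$ is constant on each cell and $F$ is smooth, comparison of the masses of the cells gives
$$\|G-F\|_{L_p(\nu)}\le C\|G-F\|_p+C_Fh\qquad(p=1,2),\tag{S11}$$
where $C$ does not depend on $F$. Lemma S1 gives $K_h(F\nu)=FK_h\nu+O(h)$, which tends to $F$ in $L_1$ by Lemma S2. Since $K_h$ is uniformly bounded from measures to $L_1$,
$$\limsup_n\|u-F\|_1\le C\|\rho-F\|_1.$$
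Letting $F$ approach $\rho$ gives $u\to\rho$ in $L_1$.

By (S10), $u\le CK_{2h}e^a$. Hence $u$ is bounded in every $L_p$ with $p<\infty$, and converges in each. For continuous $f$,
$$\int fu\,dx=\int K_hf\,d\mu_n\to\int f\,d\mu,$$
so $\rho$ is the density of $\mu$.

*Step 4: the sharp energy bound.* Define the nonnegative symmetric form
$$\mathcal E(F,f)=h^{-2}\iint k_h(x,y)\{F(y)-F(x)\}\{f(y)-f(x)\}\,d\nu\,d\nu=-2\int F\,\mathcal Lf\,d\nu,$$
where $\mathcal Lf(x)=h^{-2}\int k_h(x,y)\{f(y)-f(x)\}\,d\nu(y)$.

For smooth $f$ we have $f(y)-f(x)=h\langle\nabla f(x),v\rangle+O\{d_g^2(x,y)\}$. Lemma S2 with linear $q$, together with Lemma S1 and (S6), gives $\|\mathcal Lf\|_{L_2(\nu)}\le C_f$. With quadratic $q$ it gives, for smooth $F$,
$$\mathcal E(F,f)\to\int\langle\nabla F,\nabla f\rangle\,dx=-\int F\Delta f\,dx.$$
By (S9) and (S11),
$$\limsup_n|\mathcal E(\varphi-F,f)|\le C_f\|\psi-F\|_2.$$
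Letting $F$ approach $\psi$ in $L_2$ shows that $\mathcal E(\varphi,f)\to\int\langle\nabla\psi,\nabla f\rangle\,dx$.

Now (4) gives
$$I_h(\mu_n)+Ch\ge2D/h^2\ge\mathcal E(\varphi,\varphi)\ge2\mathcal E(\varphi,f)-\mathcal E(f,f).$$
The right-hand side converges to $\int(2\langle\nabla\psi,\nabla f\rangle-|\nabla f|^2)\,dx$. The supremum of this limit over smooth $f$ is $\int|\nabla\psi|^2dx=I(\mu)$. □

### S2.4. Proof of Proposition 3(ii)

Write $\rho=e^\psi$ and $\xi=\psi(y)-\psi(x)$. By (S3), $\cosh\xi$ is integrable on $\mathcal M\times\mathcal M$. The inequality $1-1/t\le t-1$ and symmetry give
$$V-T_h(\mu)\le\int\Big(\frac{K_h\rho}{\rho}-1\Big)dx=\int(c_h-1)\,dx+\iint k_h(\cosh\xi-1)\,dx\,dy.$$
By (S1), therefore,
$$I_h(\mu)\le2h^{-2}\iint k_h(\cosh\xi-1)\,dx\,dy+O(h).\tag{S12}$$

For a ball $A$ of radius $2r\le r_0$, put $e_A=\int_A|\nabla\psi|^2dx\le I(\mu)$. Since $0\le\cosh\xi-1-\xi^2/2\le\xi^4e^{|\xi|}$, inequality (S3) gives
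$$\iint_{A\times A}\xi^2\le Cr^4e_A,\qquad \iint_{A\times A}(\cosh\xi-1-\xi^2/2)\le C'r^4e_A^2,$$
where only $C'$ depends on $I(\mu)$. The pairs at distance at most $r$ are covered by sets $A\times A$, with balls $A$ of bounded overlap. Also $\sup_Ae_A\to0$ as $r\to0$.

Sum over the distance ranges $[0,h]$ and $(2^{j-1}h,2^jh]$, $j\ge1$, using the Gaussian decay of $k_h$. On pairs farther apart than $r_0/4$ the kernel is smaller than any power of $h$, and (S3) applies on $\mathcal M$. We obtain
$$h^{-2}\iint k_h\xi^2\le C\|\nabla\psi\|_2^2,\qquad h^{-2}\iint k_h(\cosh\xi-1-\xi^2/2)\to0.$$
For smooth $\psi$, Taylor expansion gives $h^{-2}\iint k_h\xi^2\to\|\nabla\psi\|_2^2$. The first bound extends this limit to $W^{1,2}$ by density. Thus (S12) gives $\limsup_{h\to0}I_h(\mu)\le I(\mu)$. Part (i) supplies the matching lower bound. □

### S2.5. Proof of Proposition 4

For (i), take smooth positive densities $\rho_j$ that converge weakly to $1/V$ while $\|\rho_j-1/V\|_1\ge c$. Suppose that the stated estimator exists. For each $j$ we can then choose a pattern whose empirical distribution is within $1/j$ of $\rho_j$ in a metric for weak convergence, and whose estimate is within $1/j$ of $\rho_j$ in $L_1$. These empirical distributions converge to $1/V$ but the estimates do not, a contradiction.

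For (ii), let $m$ be the uniform distribution. Choose patterns $Y_j$ with $\mu_{Y_j}\to m$, and put $m_j=(m+\mu_{Y_j})/2$. At distances greater than $hL$ from $Y_j$, the function $K_h\mu_{Y_j}$ is smaller than any power of $h$. For fixed $j$, therefore,
$$T_h(m_j)\ge T_h(m)-O(h^dL^d)=T_h(m)-o(h^2).$$
By (S1), $I_h(m)\to0$. We can thus choose $h_j\to0$ such that $I_{h_j}(m_j)<b$ and the $2h_j\log(1/h_j)$-neighbourhood of $Y_j$ has volume at most $1/j$.

Approximate $m_j$ within $1/j$ by a pattern that has at least half its events within $h_j$ of $Y_j$, closely enough to retain $I_{h_j}<b$. Its smallest root is below $h_j$. The estimator then puts mass at least $1/2-o(1)$ on a set of volume at most $1/j$, so it does not converge to $m$ in $L_1$. □

### S2.6. Proof of Theorem 2

Put
$$\lambda=nh^d,\qquad s=h^2+\lambda^{-1},\qquad k_0=(2\pi h^2)^{-d/2},\qquad \bar u=K_h\rho.$$
Let $U(x)=\sum_{y\in X}k_h(x,y)$ and $T=\sum_{x\in X}1/U(x)$. Constants may depend on $\rho$ and $b$. Since $\int\Delta\rho/\rho\,dx=I$, expansion (S1) gives
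$$T_h(\rho)=V+\tfrac12h^2(b_{\mathcal M}-I)+O(h^3).\tag{S13}$$
By (2), there is $c_0>0$ such that $T\le V/2$ whenever $N\le2n$ and $\lambda\le c_0$. With probability tending to one, this range contains no root. From now on, $\lambda\ge c_0$ and $h\le h_0$.

*Step 1: the mean.* Abbreviate $k_h(x,y)$ to $k$. The Mecke formula, applied to $T$ and to $\sum_{y\in X}k_h(x,y)/U(x)=1(X\ne\emptyset)$, gives
$$ET=n\int\rho(x)\,E\frac1{k_0+U(x)}\,dx,\qquad 1-e^{-n}=n\int\rho(y)\,E\frac{k}{k+U(x)}\,dy.$$
It follows that
$$ET=(1-e^{-n})T_h(\rho)-\int\frac{\rho J}{\bar u}\,dx,\qquad J(x)=n\int\rho(y)\,E\frac{k(k_0-k)}{\{k+U(x)\}\{k_0+U(x)\}}\,dy.$$
Since $k_h^2=(4\pi h^2)^{-d/2}k_{h/\sqrt2}$,
$$\int\rho(y)k(k_0-k)\,dy=h^{-d}\rho(x)\{(2\pi)^{-d/2}-(4\pi)^{-d/2}\}\{1+O(h^2)\}.$$
Bounding the denominator in $J$ by $\{k_0+U(x)\}^2$ and using Jensen's inequality gives $J\ge c/\lambda$. Hence
$$ET\le T_h(\rho)-c/\lambda.\tag{S14}$$

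Suppose now that $\lambda\ge\log^3n$, and put $\eta=C(\log n/\lambda)^{1/2}$. For $C$ large and each $x$, Bernstein's inequality gives $|U(x)/\{n\bar u(x)\}-1|\le\eta$ except with probability $n^{-10}$. The fraction in $J$ never exceeds one, so
$$ET=T_h(\rho)-\frac{\beta}{2\lambda}\{1+O(h^2+1/\log n)\}.\tag{S15}$$

*Step 2: fluctuations.* The effect of adding an event at $y$ is
$$\delta_yT=\frac1{k_0+U(y)}-\sum_{x\in X}\frac{k_h(x,y)}{U(x)\{U(x)+k_h(x,y)\}}.$$
At events, $U\ge k_0$. Lemma S1 therefore gives $|\delta_yT|\le Ch^d$ for every pattern.

If $\lambda\ge\log^3n$, the two terms nearly cancel. By Bernstein's inequality and the Mecke formula, except with probability $O(n^{-9})$ we have $U=n\bar u\{1+O(\eta)\}$ at $y$ and at every event, and
$$\sum_{x\in X}\frac{k_h(x,y)}{\bar u^2(x)}=\frac n{\rho(y)}\{1+O(\eta+h^2)\}.$$
On this event, $|\delta_yT|\le C(\eta+h^2)/n$. In both ranges of $\lambda$ we conclude that
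$$\sigma:=\sup_y\{E(\delta_yT)^4\}^{1/4}\le Cn^{-1}s^{1/2}\log^5n.$$

Put $F=T-ET$, which is bounded by Lemma S1. As in Last et al. (2016), the Poincaré inequality applied to $F$ and $F^2$ gives
$$EF^4\le8n\sigma^2(EF^4)^{1/2}+2n\sigma^4+n^2\sigma^4,$$
so $EF^4\le Cn^2\sigma^4$. Since $s\ge n^{-2/(d+2)}\ge n^{-1/2}$,
$$\mathrm{pr}(|T-ET|>s/\log n)\le Cn^{-1}\log^{24}n.$$

Apply this bound on a geometric grid of bandwidths with ratio $1+n^{-2/3}$, which has $O(n^{2/3}\log n)$ points. The function $T/h^d$ is nonincreasing in $h$, and $T\le C$. Between consecutive grid points $h_1<h_2$, therefore,
$$T(h_2)-Cn^{-2/3}\le T(h)\le T(h_1)+Cn^{-2/3}.$$
Put $\tau=(nh^{d+2})^{-1}$. By (S13)–(S15), with probability tending to one the following hold simultaneously for all $h\le h_0$ in the ranges shown:
$$I_h(\mu_X)\ge I+c\tau-C(h+1/\log n)\qquad(\lambda\ge c_0),\tag{S16}$$
$$I_h(\mu_X)=I+\beta\tau+O\{(h+1/\log n)(1+\tau)\}\qquad(\lambda\ge2\log^3n).\tag{S17}$$

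*Step 3: the roots.* If $I>b$, then (S16) proves (i) after decreasing $h_0$.

If $I<b$, then (S17) gives $I_{h_0}(\mu_X)<b$ for small fixed $h_0$ and large $n$, so there is a root below $h_0$. At any such root, (S16) bounds $\tau$ above, and hence (S17) applies. For small $h_0$, (S17) also bounds $\tau$ away from zero. Thus $h\to0$ and $\beta\tau\to b-I$, which proves that $\hat h/h_*\to1$.

*Step 4: the error.* Put $Z_h=U/n-\bar u$ and $G(y,z)=\int k_h(x,y)k_h(x,z)\,dx$. The second and fourth cumulants of a Poisson process give, as $h\to0$,
$$E\|Z_h\|_2^2=\frac{(4\pi)^{-d/2}+o(1)}{\lambda},$$
$$\mathrm{var}(\|Z_h\|_2^2)=\frac2{n^2}\iint G^2(y,z)\rho(y)\rho(z)\,dy\,dz+\frac1{n^3}\int G^2(y,y)\rho(y)\,dy\le\frac{C(h^d+n^{-1})}{\lambda^2}.$$
Also $E\|h\,\partial_hZ_h\|_2^2\le C/\lambda$. Integration in the bandwidth gives, for $0<\varepsilon<1/2$,
$$E\sup_{|h'/h-1|\le\varepsilon}\|Z_{h'}-Z_h\|_2\le C\varepsilon\lambda^{-1/2}.$$

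Let $h\to0$ be deterministic with $\lambda\to\infty$, and let $h'/h\to1$ in probability. The corrections are $1+O(h^2)$, the bias $\bar u-\rho$ is $O(h^2)$, and $N/n=1+O_p(n^{-1/2})$. Hence
$$\lambda\|Z_{h'}\|_2^2\to(4\pi)^{-d/2}\ \text{in probability},\qquad \|\hat\rho_{h'}-\rho-Z_{h'}\|_2=O_p(h^2+n^{-1/2}).\tag{S18}$$
The same is true of $(N/n)\hat\rho_{h'}$. At $h=h_*$ the remainder is $o_p(\lambda^{-1/2})$, which completes the proof. □

### S2.7. Proof of Corollary 1

Equation (5) defines the roots at level $b$. By the proof of Theorem 1(i), $\hat h\to0$ and $K_{\hat h}\mu_X\to\rho$ in $L_1$. Hence $\tilde h\to0$ and $\hat h/\tilde h\to0$. Since $\|k_{\tilde h}(\cdot,y)-k_{\tilde h}(\cdot,z)\|_1\le Cd_g(y,z)/\tilde h$ and $c_{\hat h}=1+O(\hat h^2)$,
$$\|K_{\tilde h}\mu_X-K_{\tilde h}K_{\hat h}\mu_X\|_1\le C\hat h/\tilde h\to0.$$
The operators $K_{\tilde h}$ form an approximate identity on $L_1$, so $K_{\tilde h}\mu_X\to\rho$. The corrections tend uniformly to one, which proves the first assertion.

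In the Poisson case, Theorem 2 shows that $n^{1/6}\tilde h$ converges in probability to a positive constant. Then (S18) gives $\|\hat\rho_{\tilde h}-\rho\|_2^2=O_p(n^{-2/3})$. □
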